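\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Mean-Field Teams with Overlapping Clusters: A Necessary and Sufficient Condition on Finite-Alphabet Lipschitz Interactions for Asymptotic Optimality of Decentralized Policies}
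\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Large cooperative systems are usually studied by assuming that agents interact through a few empirical measures, and then showing that little is lost when each agent observes only its own state. We determine which interactions have this property. The setting is a discrete-time, finite-horizon team with independent noises. Each of $N$ agents emits a signal from a fixed finite alphabet and receives a finite-dimensional field. The field is an arbitrary function of the other signals, subject to a bound on the total influence of each agent. Agents may all differ and have standard Borel state and action spaces. Their costs and transition kernels are Lipschitz in the field, the latter in total variation. We prove that decentralized policies are asymptotically optimal for all teams coupled through a given sequence of interactions if and only if these interactions are asymptotically uniformly continuous functions of the empirical measures of $e^{o(N)}$ possibly overlapping clusters. The same condition characterizes asymptotic exactness of the McKean--Vlasov representation. When it fails, a fixed three-stage model of identical finite-state agents incurs a loss that does not tend to zero, even if $o(N)$ bits are broadcast. Both the number of clusters and their overlap are unavoidable. As an application, decentralization is asymptotically lossless under all multi-body interactions of bounded order in which the weight shared by any two agents vanishes. For three-body interactions with shared weight at most $1/N$, the worst-case loss has order $\sqrt{\log N/N}$ along powers of two.
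\end{abstract}

\section{Introduction}

A stochastic team is a collection of decision makers who minimize a common cost. If they pool their observations, the team is a Markov decision process (MDP) whose size grows exponentially with the population. If each acts on its own state alone, no communication is needed, but performance may suffer. Mean-field theory, which entered the study of games through \cite{HMC,LL}, identifies situations in which this loss disappears as the population grows.

For identical agents coupled through their empirical measure, B\"auerle \cite{Bau} related the centralized team to a measure-valued MDP. Sanjari, Saldi and Y\"uksel \cite{SSY} proved that symmetric, independent, decentralized policies are asymptotically optimal among all centralized policies; see also \cite{MAU}. Teams with several subpopulations were studied in \cite{AA}. Braun, Sanjari, Saldi, Blohm and Y\"uksel \cite{BSSBY} extended the optimality theorem to finitely many clusters of exchangeable agents and justified a McKean--Vlasov representation. They ask how sufficient information structures are related to the structure of the population, and they leave open the case of unbounded agent diversity. Their argument rests on De Finetti's theorem, and hence on symmetry.

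Without symmetry, the closest result is due to Jackson and Lacker \cite{JL}. For decoupled diffusions with a convex cost, or under a smallness condition, they bound the loss from decentralization by the mixed second derivatives of the cost. Graphon models \cite{CH,AHLW} accommodate heterogeneous pairwise weights. On bounded-degree graphs, Jiang, Neuman and Tuschmann \cite{JNT} identify the limit of the decentralized value, which need not be close to the centralized one, and Hutchcroft, Rospuskova and Tamuz \cite{HRT} characterize the networks on which a coordination game can be played efficiently by local means. These works give sufficient conditions, or concern a prescribed form of coupling. We know of no earlier description of all the couplings that permit decentralization.

This paper gives such a description. We replace the cluster empirical measures of \cite{BSSBY} by a general Lipschitz map $\Phi$, from the finite-valued signals that agents emit to the fields that they feel. We then ask for which $\Phi$ decentralization is asymptotically lossless whatever the local dynamics and costs. The answer is again expressed through clusters, with two changes: they may overlap, and there may be subexponentially many. Thus interaction through cluster empirical measures, which is a modeling assumption in \cite{BSSBY}, is in this enlarged sense a \emph{consequence} of lossless decentralization. Exchangeability is not needed in either direction.

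Several ingredients come from elsewhere. That gradients of low complexity produce mean-field behavior is the theme of nonlinear large deviations \cite{CD,El,Au}; the connection with distributed control is discussed in \cite[\S1.1.3]{JL}. Our sufficiency proof combines this theme with Lagrangian decoupling \cite{Wh}, pathwise Bellman inequalities \cite{Ro,BSS}, and the support-function view of averages of random sets \cite{AV}. The necessity proof turns a large set of approximate periods of $\Phi$ into a convex one by Maurey's sampling method \cite{Pi}. This step resembles, but is much easier than, Talagrand's convexity problem \cite{Ta}. The estimates for multi-body interactions adapt arguments from the theory of locally decodable codes \cite{KT,BG}.

Section \ref{sec:model} presents the model. Section \ref{sec:suff} bounds the loss from decentralization, and Section \ref{sec:nec} recovers clusters from the smallness of that loss. Section \ref{sec:main} combines the two and gives applications. Under Assumptions \ref{ass:int} and \ref{ass:team}, the contributions are the following.
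\begin{enumerate}[1.]
\item The main result, Theorem \ref{thm:main}, shows that decentralized policies are asymptotically optimal for all teams over a sequence of interactions if and only if the sequence is of \emph{subexponential cluster type}. This is also equivalent to asymptotic exactness of the McKean--Vlasov representation. Allowing a broadcast of $o(N)$ bits per stage does not enlarge the class.
\item Theorem \ref{thm:suff} gives a nonasymptotic bound on the loss for fully heterogeneous agents with coupled dynamics. It requires no convexity and does not depend on the state and action spaces.
\item Theorem \ref{thm:inverse} is a nonasymptotic converse. If the loss is small on one explicit family of three-stage teams, then $\Phi$ has an approximate cluster representation, with polynomial bounds.
\item Corollary \ref{cor:body} bounds the loss by $CD^{-1/(2k)}$ for $(k+1)$-body interactions in which any two agents share weight at most $1/D$. This includes bounded graphon weights with arbitrarily many agent types. Proposition \ref{prop:sharp} shows that the cluster condition cannot be simplified, and that the rate $N^{-1/2}$ fails for three-body interactions.
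\end{enumerate}

\section{Team Models with General Interactions}\label{sec:model}

\subsection{Finite Population Teams}

Fix a signal alphabet $\A$ with $q\geq2$ letters, a field dimension $d\geq1$, a horizon $T\geq3$ and a constant $\Lambda\geq1$. The letter $C$ denotes constants that depend only on $(q,d,T,\Lambda)$ and may change from line to line.

Agents are indexed by $\mc N=\{1,\dots,N\}$. For arrays $v,w\in\R^{N\times n}$ with rows $v^i,w^i$, write
\[
\|v\|:=\frac1N\sum_{i}|v^i|,\qquad \ip vw:=\frac1N\sum_i v^i\cdot w^i,
\]
where $|\cdot|$ is the $\ell_1$ norm. Let $\Theta:=\mc P(\A)^N\subset\R^{N\times q}$. A signal profile $a\in\A^N$ is identified with its array of Dirac masses in $\Theta$.

\begin{assumption}\label{ass:int}
An \emph{interaction} is a map $\Phi=(\Phi^1,\dots,\Phi^N):\A^N\to[0,1]^{N\times d}$ such that
\begin{enumerate}[(i)]
\item $\Phi^i(a)$ does not depend on $a^i$;
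\item $\sum_i|\Phi^i(a)-\Phi^i(a')|\leq\Lambda$ whenever $a$ and $a'$ differ in one coordinate.
\end{enumerate}
\end{assumption}

For $\theta\in\Theta$, let $\bar\Phi(\theta):=\E\,\Phi(a)$, where the $a^i\sim\theta^i$ are independent. The map $\bar\Phi$ is affine in each row. Coupling the signals row by row gives
\begin{equation}\label{eq:lip}
\|\bar\Phi(\theta)-\bar\Phi(\theta')\|\leq\Lambda\|\theta-\theta'\|.
\end{equation}

A \emph{team over $\Phi$} has standard Borel state and action spaces $\X,\U$ and independent initial states $x^i_0\sim\nu^i$. It evolves according to
\begin{equation}\label{eq:dyn}
a^i_t=\sigma^i_t(x^i_t,u^i_t)\in\A,\qquad x^i_{t+1}\sim\mc T^i_t\big(\cdot\,|\,x^i_t,u^i_t,\Phi^i(a_t)\big),
\end{equation}
where the new states are conditionally independent given the past. A policy $\pi$ has cost
\[
J(\pi):=\E^\pi\bigg[\frac1N\sum_{i}\sum_{t=0}^{T-1}c^i_t\big(x^i_t,u^i_t,\Phi^i(a_t)\big)\bigg].
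\]

\begin{assumption}\label{ass:team}
The data $\sigma^i_t,\mc T^i_t,c^i_t$ are Borel, and $0\leq c^i_t\leq1$. For all $i,t,x,u$ and all $y,y'\in[0,1]^d$,
\[
|c^i_t(x,u,y)-c^i_t(x,u,y')|\leq\Lambda|y-y'|,\qquad
\sup_{E}\big|\mc T^i_t(E|x,u,y)-\mc T^i_t(E|x,u,y')\big|\leq\Lambda|y-y'|.
\]
\end{assumption}

Both assumptions are in force throughout. The model of \cite{BSSBY}, when its spaces are finite and its data Lipschitz, is a special case after rescaling the cost. The signal is the state, and $\Phi^i$ lists the cluster empirical measures with the contribution of agent $i$ removed. Agent $i$ can restore that contribution from its own state. We do not cover the merely weakly continuous kernels that \cite{BSSBY} also allows.

We compare three information structures.
\begin{itemize}
\item A \emph{centralized} policy draws the joint action from a Borel kernel given $(x^{1:N}_{0:t},u^{1:N}_{0:t-1})$. The infimum of $J$ over these policies is $J^\ast$.
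\item A \emph{decentralized} policy has the form $u^i_t=\gamma^i_t(x^i_t)$ with $\gamma^i_t$ Borel. The set of these is $\Gamma$, and $J^{\rm dec}:=\inf_\Gamma J$.
\item Under \emph{$\kappa$-bit sharing}, a coordinator who sees the complete history broadcasts $\kappa$ bits at each stage, before the agents act. Each agent uses its own history, the broadcasts, and common randomness independent of the system. The infimum of $J$ is $J^\kappa$.
\end{itemize}
Then $J^\ast\leq J^\kappa\leq J^{\rm dec}$. The worst-case loss from decentralization is
\[
\Delta(\Phi):=\sup\{J^{\rm dec}-J^\ast:\text{ teams over }\Phi\}.
\]

\subsection{The McKean--Vlasov Representation and Overlapping Clusters}

Fix a deterministic field trajectory $y=(y_0,\dots,y_{T-1})$, and replace $\Phi(a_t)$ by $y_t$ in the dynamics and the cost. We call the result the \emph{frozen system} and mark its variables with hats. Under $\gamma\in\Gamma$ its agents are independent. Let $\wh J(\gamma,y)$ be its cost, and let $\alpha_t(\gamma,y)\in\Theta$ be the array of laws of the signals $\hat a^i_t$.

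Since $\alpha_t$ depends on $y$ only through $y_{0:t-1}$, the consistency equations $y_t=\bar\Phi(\alpha_t(\gamma,y))$ have a unique solution $y^\gamma$. The McKean--Vlasov value and its worst-case error are
\[
\wt J^\ast:=\inf_{\gamma\in\Gamma}\wh J(\gamma,y^\gamma),\qquad
\wt\Delta(\Phi):=\sup\{|\wt J^\ast-J^\ast|:\text{ teams over }\Phi\}.
\]

A \emph{cluster family} is a nonempty collection $\mc C$ of subsets of $\mc N$, not necessarily disjoint. For $S\subseteq\mc N$, put $\mu^S[\theta]:=\frac1N\sum_{i\in S}\theta^i$. For a signal profile, this is the empirical measure of $S$ weighted by its share of the population. Define
\[
\rho_{\mc C}(\theta,\theta'):=\max_{S\in\mc C}\max_{b\in\A}\big|\mu^S[\theta](b)-\mu^S[\theta'](b)\big|=\max_{f\in\mc F_{\mc C}}\ip f{\theta-\theta'},
\]
where $\mc F_{\mc C}$ consists of the at most $2q|\mc C|$ arrays $f^i(b')=\pm\mathbf 1\{i\in S,\ b'=b\}$.

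\begin{definition}[Subexponential Cluster Type]\label{def:type}
A sequence of interactions $(\Phi_N)$, with $N\to\infty$, is of \emph{subexponential cluster type} if there are cluster families $\mc C_N$ with $\log|\mc C_N|=o(N)$ and the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $N$ and all $a,a'\in\A^N$,
\[
\rho_{\mc C_N}(a,a')\leq\delta\quad\Longrightarrow\quad\|\Phi_N(a)-\Phi_N(a')\|\leq\varepsilon.
\]
\end{definition}

The definition concerns only the coupling. Agents in the same cluster need not have similar dynamics or costs.

\section{Near-Optimality of Decentralized Policies}\label{sec:suff}

In this section we bound the loss by Rademacher averages and then specialize to clusters. For bounded $\mc V\subset\R^{N\times n}$, let
\[
\mc R(\mc V):=\E\sup_{v\in\mc V}\ip{\epsilon}{v},
\]
where the entries of $\epsilon$ are independent uniform signs. Passing to the convex hull does not change $\mc R$. We use the Hoeffding and bounded differences inequalities freely. We also use the bound $s\sqrt{2\log m}$ on the expected maximum of $m$ centered subgaussian variables with variance proxy $s^2$ \cite{BLM}.

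\subsection{Uniform Deviations and Stability}

The first lemma is the usual symmetrization inequality, which contributes a factor $2$, followed by Maurer's vector contraction inequality \cite{Ma}, which contributes $\sqrt2$.

\begin{lemma}[\cite{LT,Ma}]\label{lem:contr}
Let $z^1,\dots,z^N$ be independent and let $\mc V\subset\R^{N\times n}$ be compact. Let $f^i(z,v^i)$ be bounded, universally measurable in $z$, and $1$-Lipschitz in $v^i$ for the Euclidean norm. Then
\[
\E\sup_{v\in\mc V}\frac1N\sum_i\big(f^i(z^i,v^i)-\E f^i(z^i,v^i)\big)\leq3\,\mc R(\mc V).
\]
\end{lemma}

A \emph{seeded} policy has the form $u^i_t=\gamma^i_t(x^i_t,\omega^i)$, where the $\omega^i$ are independent uniform variables, independent of the system. The quantities $\wh J$ and $\alpha_t$ are defined for seeded policies as before. Conditioning on the seeds shows that $J(\gamma)\geq J^{\rm dec}$.

\begin{lemma}\label{lem:stab}
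Let $B:=T\Lambda(1+\Lambda^2)^T$. For every seeded policy $\gamma$ and every field trajectory $y$,
\[
|J(\gamma)-\wh J(\gamma,y)|\leq B\sum_{t=0}^{T-1}\E\|\Phi(\hat a_t)-y_t\|.
\]
\end{lemma}

\begin{proof}
Give the true and frozen systems the same initial states and seeds. At each step, couple the two transitions of each agent maximally, and do so conditionally independently across agents. Let $p_t$ be the expected fraction of agents with $x^i_t\neq\hat x^i_t$, and let $e_t:=\E\|\Phi(\hat a_t)-y_t\|$.

An agent whose two states agree takes the same action and emits the same signal in both systems. Hence $\E\|\Phi(a_t)-y_t\|\leq\Lambda p_t+e_t$. By Assumption \ref{ass:team}, both $p_{t+1}$ and the absolute difference of the expected stage-$t$ costs are at most $p_t+\Lambda(\Lambda p_t+e_t)$. Since $p_0=0$, iteration gives the claim.
\end{proof}

\subsection{A Nonasymptotic Bound on the Loss}

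The proof of the next theorem selects one sample path of a centralized policy and freezes its field. A minimax argument then produces a decentralized policy that imitates that path.

\begin{theorem}\label{thm:suff}
Let $\mc G\subset[-L,L]^{N\times q}$ be nonempty, compact and convex, and suppose that
\begin{equation}\label{eq:dom}
\|\Phi(a')-\Phi(a)\|\leq\varepsilon+\max_{g\in\mc G}\ip g{a'-a}\qquad\forall\,a,a'\in\A^N.
\end{equation}
Let $\mc Y:=\Phi(\A^N)$. Then
\[
\Delta(\Phi)+\wt\Delta(\Phi)\leq C\big(\varepsilon+\mc R(\mc G)+(1+L)\mc R(\mc Y)\big).
\]
\end{theorem}

\begin{proof}
Fix a team over $\Phi$ and a centralized policy $\pi$. Write $R:=\mc R(\mc G)+(1+L)\mc R(\mc Y)$.

\emph{Step 1: single-agent problems.} For $(y,g)\in\mc Y^T\times\mc G^T$, consider agent $i$ in the frozen system, charged an additional price $Bg^i_t(b)$ for emitting $b$ at time $t$. Its value functions are $V^i_T=0$ and
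\[
V^i_t(x;y,g)=\inf_{u\in\U}\Big\{c^i_t(x,u,y^i_t)+Bg^i_t(\sigma^i_t(x,u))+\int V^i_{t+1}(x';y,g)\,\mc T^i_t(dx'|x,u,y^i_t)\Big\}.
\]
These functions are universally measurable, and deterministic Markov policies approach the optimal value \cite[Ch.~8]{BS}. For a fixed initial law, such policies can be taken Borel. Since frozen agents do not interact,
\begin{equation}\label{eq:dp}
\frac1N\sum_i\int V^i_0(\cdot\,;y,g)\,d\nu^i=\inf_{\gamma}\Big\{\wh J(\gamma,y)+B\sum_t\ip{g_t}{\alpha_t(\gamma,y)}\Big\},
\end{equation}
where $\gamma$ ranges over seeded policies. We have $|V^i_t|\leq T(1+BL)$. Backward induction and Assumption \ref{ass:team} therefore give
\begin{equation}\label{eq:vlip}
\sup_x|V^i_t(x;y,g)-V^i_t(x;\tilde y,\tilde g)|\leq C\sum_s\big((1+L)|y^i_s-\tilde y^i_s|+|g^i_s-\tilde g^i_s|\big).
\end{equation}

\emph{Step 2: a good sample path.} Run the true system under $\pi$. Put $P^i_0:=\nu^i$ and $P^i_{t+1}:=\mc T^i_t(\cdot\,|x^i_t,u^i_t,\Phi^i(a_t))$, and define
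\[
Z_t:=\sup_{(y,g)\in\mc Y^T\times\mc G^T}\frac1N\sum_i\Big(\int V^i_t(\cdot\,;y,g)\,dP^i_t-V^i_t(x^i_t;y,g)\Big).
\]
Given the states and actions before time $t$, the $x^i_t$ are independent with laws $P^i_t$. Apply Lemma \ref{lem:contr} conditionally, to the parameter set $((1+L)\mc Y)^T\times\mc G^T$. By \eqref{eq:vlip}, this gives $\E Z_t\leq CR$.

Let $\mathsf c$ be the realized cost, so that $\E\,\mathsf c=J(\pi)$. Choose a sample path on which
\[
\mathsf c+\sum_{t=0}^{T-1}Z_t\leq J(\pi)+CR.
\]
From now on $x_t,u_t,a_t$ denote this deterministic path, and $y_t:=\Phi(a_t)$. For every $g\in\mc G^T$, the Bellman equation gives
\[
c^i_t(x^i_t,u^i_t,y^i_t)+Bg^i_t(a^i_t)\geq V^i_t(x^i_t;y,g)-\int V^i_{t+1}(\cdot\,;y,g)\,dP^i_{t+1}.
\]
Summing over $t$ and averaging over $i$, we obtain
\[
\mathsf c+B\sum_t\ip{g_t}{a_t}\geq\frac1N\sum_i\int V^i_0(\cdot\,;y,g)\,d\nu^i-\sum_tZ_t.
\]
By \eqref{eq:dp}, it follows that
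\begin{equation}\label{eq:maxmin}
\sup_{g\in\mc G^T}\inf_\gamma\Big\{\wh J(\gamma,y)+B\sum_t\ip{g_t}{\alpha_t(\gamma,y)-a_t}\Big\}\leq J(\pi)+CR.
\end{equation}

\emph{Step 3: imitation.} For one frozen agent, consider the vector formed by its expected cost and its signal laws. The set of attainable vectors is convex, because the seed can select between two rules. The agents choose their rules separately, so the set attainable by the population is a product of convex subsets of Euclidean spaces. The expression in braces is affine on this product and affine on the compact convex set $\mc G^T$. By the minimax theorem, \eqref{eq:maxmin} becomes
\begin{equation}\label{eq:minmax}
\inf_\gamma\Big\{\wh J(\gamma,y)+B\sum_t\max_{g\in\mc G}\ip{g}{\alpha_t(\gamma,y)-a_t}\Big\}\leq J(\pi)+CR.
\end{equation}
For any seeded $\gamma$, the signals $\hat a^i_t$ are independent across $i$. Hence \eqref{eq:dom} and Lemma \ref{lem:contr} give
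\[
\E\|\Phi(\hat a_t)-y_t\|\leq\varepsilon+\max_{g\in\mc G}\ip g{\alpha_t(\gamma,y)-a_t}+3\mc R(\mc G).
\]
By Lemma \ref{lem:stab}, $J(\gamma)$ exceeds the braces in \eqref{eq:minmax} by at most $BT(\varepsilon+3\mc R(\mc G))$. Thus $J^{\rm dec}\leq J(\pi)+C(\varepsilon+R)$. Since $\pi$ was arbitrary, this bounds $\Delta(\Phi)$.

\emph{Step 4: the McKean--Vlasov value.} Let $\gamma\in\Gamma$, freeze the field $y^\gamma$, and let $\hat a'_t$ be an independent copy of $\hat a_t$. By Jensen's inequality, \eqref{eq:dom} and Lemma \ref{lem:contr},
\[
\E\|\Phi(\hat a_t)-y^\gamma_t\|\leq\E\|\Phi(\hat a_t)-\Phi(\hat a_t')\|\leq\varepsilon+6\mc R(\mc G).
\]
Lemma \ref{lem:stab} now gives $|\wt J^\ast-J^{\rm dec}|\leq C(\varepsilon+R)$.
\end{proof}

\subsection{Sufficiency of Overlapping Clusters}

To apply Theorem \ref{thm:suff} we must control the range $\mc Y$, even when there are far more clusters than agents. The following weak regularity lemma, in the manner of \cite{FK,TTV}, serves this purpose.

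\begin{lemma}\label{lem:reg}
Let $|\mc C|=M$ and $\delta>0$. Then $\A^N$ can be partitioned into at most $(2qM+1)^{1/\delta^2}$ sets of $\rho_{\mc C}$-diameter at most $2\delta$.
\end{lemma}

\begin{proof}
Given $a$, start from the array $h=0$. While some $f\in\mc F_{\mc C}$ has $\ip f{a-h}>\delta$, replace $h$ by $h+\delta f$. Since $\ip ff\leq1$, each update lowers $\ip{a-h}{a-h}$ by more than $\delta^2$. The initial value is $1$, so there are at most $1/\delta^2$ updates. Group the profiles by their final array $h$.
\end{proof}

\begin{corollary}\label{cor:cluster}
Suppose that a family $\mc C$ of $M$ clusters satisfies
\begin{equation}\label{eq:rep}
\|\Phi(a)-\Phi(a')\|\leq\varepsilon+L\rho_{\mc C}(a,a')\qquad\forall\,a,a'\in\A^N.
\end{equation}
Then
\[
\Delta(\Phi)+\wt\Delta(\Phi)\leq C(1+L)^2\bigg(\varepsilon+\Big(\frac{\log 2M}{N}\Big)^{1/4}\bigg).
\]
\end{corollary}

\begin{proof}
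Put $r:=(\log(2M)/N)^{1/2}$. We may assume $r\leq1$. The set $\mc G=L\conv\mc F_{\mc C}$ satisfies \eqref{eq:dom}, and $\mc R(\mc G)\leq CLr$. Choosing one profile from each set in Lemma \ref{lem:reg} gives $\mc R(\mc Y)\leq\varepsilon+2L\delta+Cr/\delta$. Take $\delta=\sqrt r$ and apply Theorem \ref{thm:suff}.
\end{proof}

\section{Structure of Interactions that Permit Decentralization}\label{sec:nec}

We now prove the converse. A family of test teams shows that, when $\Delta(\Phi)$ is small, a random direction is an approximate period of $\bar\Phi$ at every base point simultaneously. We pass from these directions to their convex hull, and then read off the clusters from the dual set.

\subsection{A Homogeneous Test Team}

Let $\xi$ be uniform on $\A^N$, and let $\bar\xi:=\E\xi\in\Theta$ be the array with uniform rows.

\begin{definition}[Susceptibility]
For $\tau\in[0,1]$, put
\[
\Omega_\tau(\xi):=\max_{\theta\in\Theta}\big\|\bar\Phi((1-\tau)\theta+\tau\xi)-\bar\Phi((1-\tau)\theta+\tau\bar\xi)\big\|,\qquad\lambda_\tau(\Phi):=\E\,\Omega_\tau(\xi).
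\]
The \emph{susceptibility} of $\Phi$ is $\lambda(\Phi):=\sup_\tau\lambda_\tau(\Phi)$.
\end{definition}

The maximand is convex in each row of $\theta$, so the maximum is attained on $\A^N$. By \eqref{eq:lip}, the map $\tau\mapsto\lambda_\tau(\Phi)$ is $4\Lambda$-Lipschitz.

\begin{proposition}\label{prop:test}
For each $\tau\in[0,1]$ there are finite spaces $\X,\U$ and data $(\nu,\sigma_t,\mc T_t,c_t)$, independent of $i$, $N$ and $\Phi$, with zero cost after the first three stages, such that over every interaction $\Phi$,
\[
J^{\rm dec}-J^\ast=\wt J^\ast-J^\ast=\frac{\lambda_\tau(\Phi)}{2d},\qquad J^\kappa-J^\ast\geq\frac{\lambda_\tau(\Phi)}{2d}-C\sqrt{\frac\kappa N}.
\]
In particular, $\lambda(\Phi)\leq2d\min\{\Delta(\Phi),\wt\Delta(\Phi)\}$.
\end{proposition}

\begin{proof}
Let $\X=\A\times\A\times\{\pm1\}^d$ and $\U=\A\times\{\pm1\}^d$. The signal is the first component of the state. The initial state has a uniform second component $\xi^i$, and its other components are fixed.

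At time $0$, the action $(b^i,s^i)$ leads to the state $(b^i_1,b^i_2,s^i)$, where independently
\[
b^i_1\sim(1-\tau)b^i+\tau\xi^i,\qquad b^i_2\sim(1-\tau)b^i+\tau\bar\xi^i.
\]
Afterwards the state moves by $(b_1,b_2,s)\mapsto(b_2,b_1,-s)$, whatever the action. At times $1$ and $2$, the cost in state $(b_1,b_2,s)$ under field $y$ is $\frac12-\frac{s\cdot y}{2d}$. It is zero at all other times. Assumption \ref{ass:team} holds.

Given $\xi$ and the initial actions, the expected total cost is $1-G/(2d)$, where
\[
G(\xi,b,s):=\ip{s}{\bar\Phi((1-\tau)b+\tau\xi)-\bar\Phi((1-\tau)b+\tau\bar\xi)}.
\]
Its maximum over $(b,s)$ is $\Omega_\tau(\xi)$. Hence $J^\ast=1-\lambda_\tau(\Phi)/(2d)$.

Now suppose that $(b^i,s^i)=\gamma^i(\xi^i)$ for every $i$, and write $G_\gamma(\xi)$ for the resulting value of $G$. The function $\bar\Phi^i$ is affine in each row and does not depend on row $i$. By independence, the two terms contributed by agent $i$ both have expectation
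\[
\E[s^i]\cdot\bar\Phi^i\big((1-\tau)\E b+\tau\bar\xi\big).
\]
Thus $\E G_\gamma=0$ and $J^{\rm dec}=1$. Likewise $\alpha_1=\alpha_2$, so $y^\gamma_1=y^\gamma_2$ and $\wt J^\ast=1$.

Finally, changing one $\xi^i$ changes $G_\gamma$ by at most $2(d+\Lambda)/N$. So $G_\gamma$ is centered and subgaussian with variance proxy $C/N$. Under $\kappa$-bit sharing, condition on the common randomness. The first broadcast then selects one of at most $2^\kappa$ such rules $\gamma$, and the expected maximum of the corresponding $G_\gamma$ is at most $C\sqrt{\kappa/N}$.
\end{proof}

\subsection{Structure of Interactions: A Convex Family of Test Functions}

\begin{proposition}\label{prop:convex}
Let $\eta:=\lambda(\Phi)^{1/6}+N^{-1/2}$. There is a nonempty compact convex set $\mc G\subset[-C,C]^{N\times q}$ with $\mc R(\mc G)\leq C\eta$ that satisfies \eqref{eq:dom} with $\varepsilon=C\eta$.
\end{proposition}

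\begin{proof}
If $\eta>1/2$, take $\mc G=\{0\}$. Otherwise set
\[
K:=2/\eta,\qquad m:=\lceil\eta^{-5}\rceil,\qquad\tau:=K/m.
\]
Then $\tau\leq2\eta^4\leq\eta/2$ and $m\tau^2\leq4\eta^3$. By Markov's inequality, the set $\mc E:=\{\xi:\Omega_\tau(\xi)\leq2\eta^6\}$ has probability at least $1/2$. Define
\[
\mc Z:=\{\xi-\bar\xi:\xi\in\mc E\}\cup\{0\},\qquad
\mc H:=\Big\{h\in[-1,1]^{N\times q}:\max_{\zeta\in\mc Z}\ip h\zeta\leq\eta\Big\}.
\]
The set $\mc H$ is compact and convex, and contains $0$. Let $h^\circ$ be $h$ with the average of each row subtracted from that row. We claim that $\mc G:=\Lambda\sqrt q\,\{h^\circ:h\in\mc H\}$ has the required properties.

\emph{Step 1: $\mc G$ is small.} Let $F(\xi):=\max_{h\in\mc H}\ip h{\xi-\bar\xi}$. Changing one letter of $\xi$ changes $F$ by at most $2/N$, so its variance is at most $1/N$. Also $F\leq\eta$ on $\mc E$. A median lies within one standard deviation of the mean, so $\E F\leq\eta+N^{-1/2}\leq2\eta$.

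Fix letters $b\neq b'$. Let $\epsilon_i=1$ if $\xi^i=b$, let $\epsilon_i=-1$ if $\xi^i=b'$, and otherwise let $\epsilon_i$ be an independent uniform sign. The $\epsilon_i$ are independent uniform signs, and $\E[\xi^i-\bar\xi^i\,|\,\epsilon]=\epsilon_i(\delta_b-\delta_{b'})/q$. By Jensen's inequality,
\[
\E\max_{h\in\mc H}\frac1N\sum_i\epsilon_i\big(h^i(b)-h^i(b')\big)\leq q\,\E F\leq2q\eta.
\]
Since $(h^\circ)^i(b)=\frac1q\sum_{b'}(h^i(b)-h^i(b'))$, summing over $b$ and $b'$ gives $\mc R(\mc G)\leq C\eta$.

\emph{Step 2: duality.} Fix $a,a'\in\A^N$. Move them into the interior of $\Theta$ by setting
\[
\theta:=(1-\eta)a+\eta\bar\xi,\qquad\theta':=(1-\eta)a'+\eta\bar\xi,\qquad v:=\theta'-\theta.
\]
By the minimax theorem,
\[
\min_{w\in K\conv\mc Z}\|v-w\|=\max_{h\in[-1,1]^{N\times q}}\Big\{\ip hv-K\max_{\zeta\in\mc Z}\ip h\zeta\Big\}.
\]
If $h\notin\mc H$, the braces are negative, because $\|v\|\leq2=K\eta$. If $h\in\mc H$, they are at most $\ip hv$, because $0\in\mc Z$. Hence some $w\in K\conv\mc Z$ satisfies $\|v-w\|\leq\max_{h\in\mc H}\ip hv$. This maximum is nonnegative, $v=(1-\eta)(a'-a)$, and the rows of $a'-a$ sum to zero. Therefore
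\begin{equation}\label{eq:dual}
\Lambda\sqrt q\,\|v-w\|\leq\max_{g\in\mc G}\ip g{a'-a}.
\end{equation}

\emph{Step 3: a random path from $\theta$ toward $\theta'$.} Let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ elements of $\mc Z$ with mean $w/K$. Define
\[
W_j:=\sum_{l=1}^j\Big(\tau\zeta_l-\frac wm\Big),\qquad\theta_j:=\theta+\frac jm\,v+W_j.
\]
Then $\theta_0=\theta$, $\theta_m=\theta'+W_m$, and
\begin{equation}\label{eq:step}
\theta_{j+1}=\theta_j+\tau\zeta_{j+1}+\frac{v-w}m.
\end{equation}
Each entry of $W_j$ is a sum of independent centered variables, each confined to an interval of length $\tau$. In particular, $\E\|W_m\|\leq q\sqrt{m\tau^2}\leq C\eta$.

The rows of $\theta_j$ sum to one, but may have negative entries. Call a row \emph{safe} if all its entries are at least $\tau/q$, and let $\beta_j$ be the fraction of unsafe rows of $\theta_j$. The entries of $\theta+(j/m)v$ are at least $\eta/q$. An unsafe row therefore has an entry of $W_j$ below $-\eta/(2q)$. By Hoeffding's inequality,
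\begin{equation}\label{eq:unsafe}
\E\beta_j\leq q\exp\Big(-\frac{\eta^2}{2q^2m\tau^2}\Big)\leq q\exp\Big(-\frac1{8q^2\eta}\Big)\leq C\eta^2.
\end{equation}

\emph{Step 4: the field along the path.} Let $P$ be the row-wise Euclidean projection onto $\mc P(\A)$, and put $\Psi:=\bar\Phi\circ P$. By \eqref{eq:lip}, $\Psi$ is $\Lambda\sqrt q$-Lipschitz on $\R^{N\times q}$ for $\|\cdot\|$.

Fix $j$. Form $\theta^\ast$ from $\theta_j$ by keeping the safe rows and replacing each unsafe row by $(1-\tau)(P\theta_j)^i+\tau\bar\xi^i$. All entries of $\theta^\ast$ are at least $\tau/q$, so $\theta^\ast=(1-\tau)\theta''+\tau\bar\xi$ for some $\theta''\in\Theta$. By the definitions of $\mc Z$ and $\Omega_\tau$, we have $\theta^\ast+\tau\zeta_{j+1}\in\Theta$ and
\[
\|\bar\Phi(\theta^\ast+\tau\zeta_{j+1})-\bar\Phi(\theta^\ast)\|\leq2\eta^6.
\]
On safe rows, $P\theta_j$ equals $\theta^\ast$, and $P(\theta_j+\tau\zeta_{j+1})$ equals $\theta^\ast+\tau\zeta_{j+1}$. On each unsafe row, the members of each pair differ by at most $C\tau$. Together with \eqref{eq:step}, this yields
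\[
\|\Psi(\theta_{j+1})-\Psi(\theta_j)\|\leq2\eta^6+C\tau\beta_j+\frac{\Lambda\sqrt q}{m}\|v-w\|.
\]
Sum over $0\leq j<m$ and take expectations. We have $2m\eta^6\leq4\eta$. By \eqref{eq:unsafe}, $\tau\sum_j\E\beta_j\leq CK\eta^2\leq C\eta$. Using also $\E\|W_m\|\leq C\eta$, we conclude that
\[
\|\bar\Phi(\theta')-\bar\Phi(\theta)\|\leq C\eta+\Lambda\sqrt q\,\|v-w\|.
\]
Finally, $\|\theta-a\|$ and $\|\theta'-a'\|$ are at most $2\eta$. So \eqref{eq:lip} and \eqref{eq:dual} give \eqref{eq:dom}.
\end{proof}

\subsection{Structure of Interactions: Recovery of the Clusters}

\begin{theorem}\label{thm:inverse}
Let $\Phi$ be any interaction, and put $\delta:=(\lambda(\Phi)^{1/6}+N^{-1/2})^{1/3}$. There is a cluster family $\mc C$ with $\log(2|\mc C|)\leq C\delta^2N$ such that
\[
\|\Phi(a)-\Phi(a')\|\leq C\delta+C\rho_{\mc C}(a,a')\qquad\forall\,a,a'\in\A^N.
\]
\end{theorem}

\begin{proof}
Take $\mc G\subset[-L,L]^{N\times q}$ from Proposition \ref{prop:convex}, so that $L\leq C$ and $\mc R(\mc G)\leq C\delta^3$. Let $X$ be an array of independent standard Gaussians. Split each entry according to whether its magnitude exceeds $1/\delta$. The contraction principle \cite[\S4.2]{LT} controls the bounded part, and the third moment of a Gaussian controls the rest:
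\[
\E\max_{g\in\mc G}\ip gX\leq\delta^{-1}\mc R(\mc G)+CLq\delta^2\leq C\delta^2.
\]
Let $\mc G_0$ be a maximal $\delta$-separated subset of $\mc G$ for the norm $\ip gg^{1/2}$. The Gaussian variables $\ip gX$, $g\in\mc G_0$, have mutual $L^2$ distances at least $\delta/\sqrt N$. Sudakov's inequality \cite[Theorem 3.18]{LT} gives
\[
\frac{\delta}{\sqrt N}\sqrt{\log|\mc G_0|}\leq C\,\E\max_{g\in\mc G_0}\ip gX\leq C\delta^2.
\]
Hence $\log|\mc G_0|\leq C\delta^2N$.

Let $\mc C$ consist of the level sets $S(g,b,z):=\{i:g^i(b)>z\}$, for $g\in\mc G_0$, $b\in\A$ and $z\in\R$. Then $|\mc C|\leq q(N+1)|\mc G_0|$. Since $\delta^2N\geq N^{2/3}$, the bound on $|\mc C|$ follows.

For $g\in\mc G_0$, write $g^i(b)+L=\int_{-L}^L\mathbf 1\{g^i(b)>z\}\,dz$. The rows of $a'-a$ sum to zero, so
\[
\ip g{a'-a}=\sum_{b\in\A}\int_{-L}^L\big(\mu^{S(g,b,z)}[a'](b)-\mu^{S(g,b,z)}[a](b)\big)\,dz\leq2Lq\,\rho_{\mc C}(a,a').
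\]
By the Cauchy--Schwarz inequality, replacing an element of $\mc G$ by a nearest element of $\mc G_0$ changes $\ip g{a'-a}$ by at most $\sqrt2\,\delta$. Now apply \eqref{eq:dom}, and note that $\delta^3\leq C\delta$ because $\lambda(\Phi)\leq d$.
\end{proof}

\section{Characterization of Asymptotically Lossless Decentralization, and Teams with Multi-Body Interactions}\label{sec:main}

\subsection{The Characterization}

By a \emph{homogeneous model} we mean finite spaces $\X,\U$ and data $(\nu,\sigma_t,\mc T_t,c_t)$ that satisfy Assumption \ref{ass:team} and depend on neither $i$ nor $N$.

\begin{theorem}\label{thm:main}
Fix $q$, $d$, $\Lambda$ and $T\geq3$, and let Assumptions \ref{ass:int} and \ref{ass:team} hold. For a sequence of interactions $(\Phi_N)$ with $N\to\infty$, the following are equivalent.
\begin{enumerate}[(a)]
\item Decentralized policies are asymptotically optimal, uniformly over all teams: $\Delta(\Phi_N)\to0$.
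\item The McKean--Vlasov value is asymptotically exact, uniformly over all teams: $\wt\Delta(\Phi_N)\to0$.
\item For every homogeneous model there is $\kappa_N=o(N)$ such that the resulting teams over $\Phi_N$ satisfy $J^{\kappa_N}-J^\ast\to0$.
\item $\lambda(\Phi_N)\to0$.
\item $(\Phi_N)$ is of subexponential cluster type.
\end{enumerate}
Moreover, every interaction satisfies
\begin{equation}\label{eq:quant}
\frac{\lambda(\Phi)}{2d}\leq\Delta(\Phi)\leq C\big(\lambda(\Phi)^{1/36}+N^{-1/12}\big).
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{thm:inverse} and Corollary \ref{cor:cluster} give $\Delta(\Phi)+\wt\Delta(\Phi)\leq C\delta^{1/2}$, with $\delta$ as in Theorem \ref{thm:inverse}. Together with Proposition \ref{prop:test}, this proves \eqref{eq:quant} and the equivalence of (a), (b) and (d).

Statement (a) implies (c), with $\kappa_N=0$. If (c) holds, Proposition \ref{prop:test} gives $\lambda_\tau(\Phi_N)\to0$ for each fixed $\tau$. These functions of $\tau\in[0,1]$ have a common Lipschitz constant, so the convergence is uniform, and (d) holds.

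Theorem \ref{thm:inverse} shows that (d) implies (e). Finally, assume (e) and fix $\varepsilon>0$. Let $\delta$ be as in Definition \ref{def:type}. For large $N$, \eqref{eq:rep} holds with $\mc C=\mc C_N$ and $L=d/\delta$. Put $r_N:=(\log(2q|\mc C_N|)/N)^{1/2}$. For every $\theta\in\Theta$ and independent $a^i\sim\theta^i$, Hoeffding's lemma gives $\E\rho_{\mc C_N}(a,\theta)\leq r_N$. Consequently
\[
\|\bar\Phi_N(\theta)-\bar\Phi_N(\theta')\|\leq\varepsilon+L\big(\rho_{\mc C_N}(\theta,\theta')+2r_N\big)\qquad\forall\,\theta,\theta'\in\Theta.
\]
The two arguments in the definition of $\Omega_\tau$ differ by $\tau(\xi-\bar\xi)$, whatever the base point. Hence $\lambda(\Phi_N)\leq\varepsilon+3Lr_N$. Since $r_N\to0$ and $\varepsilon$ is arbitrary, (d) follows.
\end{proof}

Condition (e) does not involve $T$. It therefore also gives asymptotically optimal decentralized policies for infinite-horizon costs with a fixed discount factor $\beta<1$, since the stages from $T$ onward contribute at most $\beta^T/(1-\beta)$. The equivalence of (a) and (c) shows that, for a given interaction, heterogeneity creates no new obstruction: if decentralization succeeds for all homogeneous models, it succeeds for arbitrary agents.

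\subsection{Interactions of Bounded Order}

\begin{definition}
Let $k\geq1$ and $D\geq1$. A \emph{$(k+1)$-body interaction with shared weight $1/D$} has the form
\[
\Phi^i(a)=\sum_{S\subseteq\mc N\setminus\{i\},\ |S|\leq k}w_{i,S}\,f_{i,S}(a^S),\qquad w_{i,S}\geq0,\quad f_{i,S}:\A^S\to[0,1]^d.
\]
The term $(i,S)$ is said to involve the agents in $\{i\}\cup S$. We require that the terms involving any one agent have total weight at most $1$, and that the terms involving both of any two distinct agents have total weight at most $1/D$.
\end{definition}

Such a map satisfies Assumption \ref{ass:int} when $\Lambda\geq d$. The graphon-type coupling $\Phi^i(a)=\frac1{2N}\sum_{j\neq i}W_{ij}\delta_{a^j}$, with arbitrary $W_{ij}\in[0,1]$, has $k=1$ and $D=N$. No convergence or regularity of the weights is required.

\begin{corollary}\label{cor:body}
Let $\Lambda\geq d$, and let $\Phi$ be a $(k+1)$-body interaction with shared weight $1/D$. Then
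\[
\Delta(\Phi)+\wt\Delta(\Phi)\leq C\sqrt k\,D^{-1/(2k)}.
\]
If $k=2$ and $D=N\geq2$, the right side can be replaced by $C\sqrt{\log N/N}$.
\end{corollary}

\begin{proof}
For $s\in\{\pm1\}^{N\times d}$ and $a\in\A^N$, define $g_{s,a}\in[-d,d]^{N\times q}$ by
\[
g^j_{s,a}(b):=\sum_{(i,S):\,j\in S}w_{i,S}\;s^i\cdot f_{i,S}(b,a^{S\setminus\{j\}}),
\]
where $b$ occupies position $j$. Let $\mc G$ be the convex hull of these arrays.

Given $a,a'$, choose $s$ with $\|\Phi(a')-\Phi(a)\|=\ip s{\Phi(a')-\Phi(a)}$. At a point $\theta$ of the segment from $a$ to $a'$, the derivative of $\ip s{\bar\Phi}$ along the segment is $\ip{\E g_{s,\tilde a}}{a'-a}$, where the $\tilde a^i\sim\theta^i$ are independent. Since $\E g_{s,\tilde a}\in\mc G$, condition \eqref{eq:dom} holds with $\varepsilon=0$.

For fixed $b$, regard $g^j_{s,a}(b)/d$ as a function of the variables $z^l=(s^l,a^l)$. Its term $(i,S)$ depends on the at most $k$ variables indexed by $(\{i\}\cup S)\setminus\{j\}$. Its terms have total weight at most $1$, and those depending on a given $z^l$ have weight at most $1/D$. Each component of $\Phi^j$ has the same properties. Apply Lemma \ref{lem:sample} to each of the $q$ columns of the arrays $g_{s,a}$ and each of the $d$ columns of $\Phi$, and add the bounds. This controls $\mc R(\mc G)$ and $\mc R(\mc Y)$, and Theorem \ref{thm:suff} gives both claims.
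\end{proof}

\subsection{Sharpness of the Cluster Condition}

\begin{proposition}\label{prop:sharp}
Let $q=2$, $d=1$ and $\Lambda\geq2$.
\begin{enumerate}[(i)]
\item For any integers $m_N\to\infty$ with $m_N=o(N)$, there is a sequence of subexponential cluster type for which all families in Definition \ref{def:type} satisfy $\liminf_N\log|\mc C_N|/m_N>0$.
\item For $N=2^n$, there are three-body interactions with shared weight $1/N$ such that $\Delta(\Phi_N)\geq c\sqrt{\log N/N}$ for large $N$, where $c>0$ is absolute. For these interactions and any partitions $\mc S_N$ of $\mc N$ into $o(N)$ clusters, there are profiles $a_N,a_N'$ with
\[
\sum_{S\in\mc S_N}\big|\mu^S[a_N]-\mu^S[a'_N]\big|\to0\quad\text{and}\quad\|\Phi_N(a_N)-\Phi_N(a_N')\|\to\frac1{12}.
\]
\item There are interactions in which no signal changes any field by more than $2/N$, and for which the conditions of Theorem \ref{thm:main} fail.
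\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\A=\{0,1\}$. Form $m_N$ disjoint blocks of size $n=\lfloor N/m_N\rfloor$. Let $\Phi^i_N(a)$ be $\frac1{2n}$ times the sum of the other signals in the block of $i$, and let it be zero for the $o(N)$ agents outside the blocks. Corollary \ref{cor:body} applies with $D=n\to\infty$, so the sequence is of subexponential cluster type by Theorem \ref{thm:main}.

By the Gilbert--Varshamov bound, there are $e^{cm_N}$ block-constant profiles that differ pairwise on at least a quarter of the blocks. Their fields are at mutual distance at least $1/8-o(1)$. Take $\varepsilon=1/10$ in Definition \ref{def:type}. The profiles are then more than $\delta$ apart in $\rho_{\mc C_N}$. Lemma \ref{lem:reg} gives $e^{cm_N}\leq(4|\mc C_N|+1)^{4/\delta^2}$.

(ii) Let $\mc N=\mathbb F_2^n$ and $\A=\{\pm1\}$. For distinct $i,j,l$ with $i+j+l=0$, put $w_{i,\{j,l\}}=1/(3N)$ and $f_{i,\{j,l\}}=(1+a^ja^l)/2$. Two agents lie in at most one such triple, so the shared weight is at most $1/N$. Identify $\theta\in\Theta$ with its vector of means. For $i\neq0$,
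\[
\bar\Phi^i_N(\theta)=\frac1{12}+\frac1{12}(\theta*\theta)(i)+O(1/N),\qquad(\theta*\theta)(i):=\frac1N\sum_j\theta^j\theta^{i+j}.
\]
For a character $\chi$ of $\mathbb F_2^n$ we have $\chi*\chi=\chi$ and $\chi*\xi=\hat\xi(\chi)\chi$, where $\hat\xi(\chi):=\frac1N\sum_j\xi^j\chi(j)$. Also $\E|(\xi*\xi)(i)|=O(N^{-1/2})$ for $i\neq0$. Taking $\tau=1/2$ and the base point $\theta=\chi$, we get
\[
\lambda(\Phi_N)\geq\frac1{24}\E\max_\chi|\hat\xi(\chi)|-O(N^{-1/2}).
\]
The expected largest Fourier coefficient of a random sign function has order $\sqrt{\log N/N}$ \cite{Rod}. The lower bound on $\Delta$ now follows from Proposition \ref{prop:test}.

Let $Q$ be the orthogonal projection that averages within the clusters of $\mc S_N$. The characters form an orthonormal basis, so $\sum_\chi\ip{Q\chi}{Q\chi}=|\mc S_N|$. Hence two distinct characters have $\ip{Q\chi}{Q\chi}\leq|\mc S_N|/(N-1)$. Take them as $a_N$ and $a'_N$. The first quantity in the statement equals $\|Qa_N-Qa_N'\|$, which tends to zero. The two characters differ at half of the agents, which gives the second limit.

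(iii) Let $\A=\{\pm1\}$, pair the agents, leaving at most one unpaired, and set
\[
\Phi^i_N(a)=\frac12+\frac1N\sum_{\text{pairs }\{j,l\}\not\ni i}a^ja^l.
\]
In $\Omega_{1/2}(\xi)$, choose $\theta^j=\xi^l$ and $\theta^l=\xi^j$ on each pair. Each pair then contributes $\frac1N(\frac12+\frac14\xi^j\xi^l)$ to the difference of the fields. So $\liminf_N\lambda(\Phi_N)\geq1/4$.
\end{proof}

Part (i) shows that $e^{o(N)}$ cannot be replaced by any particular subexponential bound. Part (ii) gives teams that decentralize although no partition into $o(N)$ clusters describes their coupling. Part (iii) shows that influences of order $1/N$ are not sufficient on their own.

\section{Conclusion}

For finite-alphabet interactions of bounded total influence, with independent noises and Lipschitz local data, three properties coincide: asymptotically lossless decentralization for all teams, asymptotic exactness of the McKean--Vlasov value for all teams, and coupling through the empirical measures of $e^{o(N)}$ overlapping clusters. The characterization concerns the interaction, so a particular team over an interaction that fails the condition may still decentralize. We do not claim that the exponents in \eqref{eq:quant} are optimal, and the exact worst-case rate for four-body interactions remains undetermined. Common noise, and information structures in which agents observe a few neighbors, are not treated here.

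\appendix
\section{Rademacher Averages of Bounded-Order Functions}

The first bound below uses the sampling idea of Katz and Trevisan \cite{KT}. The second is the standard matrix argument for quadratic forms; see \cite{BG} for related estimates.

\begin{lemma}\label{lem:sample}
Let $\mathbb B$ be a finite set and let $D\geq1$. For $j\in\mc N$ and $z\in\mathbb B^N$, let
\[
h^j(z)=\sum_{|S|\leq k}v_{j,S}\,\varphi_{j,S}(z^S),
\]
where $|\varphi_{j,S}|\leq1$, $v_{j,S}\geq0$, $\sum_Sv_{j,S}\leq1$, and $\sum_{S\ni l}v_{j,S}\leq1/D$ for all $l$. Then $\mc V:=\{h(z):z\in\mathbb B^N\}\subset\R^N$ satisfies
\[
\mc R(\mc V)\leq\sqrt{2(k+1)\log|\mathbb B|}\;D^{-1/(2k)}.
\]
If $k=2$, then also $\mc R(\mc V)\leq|\mathbb B|D^{-1}\sqrt{2N\log(N|\mathbb B|)}$.
\end{lemma}

\begin{proof}
Let $I\subseteq\mc N$ contain each index independently with probability $p=D^{-1/k}$. Put
\[
h^j_I(z):=\sum_{S\subseteq I}p^{-|S|}v_{j,S}\varphi_{j,S}(z^S),\qquad B_j:=\sum_{S\subseteq I}p^{-|S|}v_{j,S}.
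\]
Then $\E h^j_I(z)=h^j(z)$ and $|h^j_I(z)|\leq B_j$. The sets meeting a given $S$ have total weight at most $k/D$, so
\[
\E B_j^2=\sum_{S,S'}v_{j,S}v_{j,S'}p^{-|S\cap S'|}\leq1+\frac{kp^{-k}}D=k+1.
\]
For fixed $I$, the vector $h_I(z)$ takes at most $|\mathbb B|^{|I|}$ values. Jensen's inequality, the subgaussian maximal inequality and the Cauchy--Schwarz inequality give
\[
\mc R(\mc V)\leq\E\max_z\ip\epsilon{h_I(z)}\leq\frac1N\E\Big(2|I|\log|\mathbb B|\sum_jB_j^2\Big)^{1/2}\leq\sqrt{2p(k+1)\log|\mathbb B|}.
\]

Now let $k=2$, and view $z$ as an indicator vector in $\R^{N|\mathbb B|}$, so that $z^\top z=N$. Up to an additive constant, $h^j(z)=z^\top A_jz$ for a symmetric matrix $A_j$ whose absolute row sums are at most $|\mathbb B|/D$. The operator norm of $A_j$ obeys the same bound. For symmetric $n\times n$ matrices, the expected largest eigenvalue of $\sum_j\epsilon_jA_j$ is at most $(2\|\sum_jA_j^2\|_{\rm op}\log n)^{1/2}$ \cite[Theorem 4.6.1]{Tr}. This expectation bounds $\mc R(\mc V)$, which proves the second claim.
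\end{proof}

\end{document}
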